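\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Lk}{\mathcal{K}}
\newcommand{\ALG}{\mathrm{ALG}}

\begin{document}

\title{Online Network Control with Per-Packet Deadlines and Peak Capacities:
A Polylogarithmic Competitive Ratio for One Destination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Real-time services need each packet delivered within its own lifetime, over
links that carry a limited number of packets in every slot. Cai, Llorca,
Tulino and Molisch solved this control problem for i.i.d.\ arrivals when
capacities hold only on average. For general networks with small per-slot
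capacities and arbitrary arrivals, known competitive ratios grow linearly
with the route length. We show that, for one destination, a polylogarithmic
ratio is possible. On every directed network with integer capacities,
including unit capacities, and for arbitrary individual lifetimes of at most
$L$ slots, a centralized randomized policy delivers in expectation an
$\Omega(1/\log^5 L)$ fraction of the clairvoyant timely throughput. The
arrivals may be any sequence that does not depend on the policy's random
choices. No deadline or capacity is relaxed, and the bound is independent of
the network size. The proof combines a nearly lossless online rounding of
lightly loaded flows into disjoint paths with a rule that lets a packet take
over the route of one with an earlier deadline. The restriction on
destinations cannot be removed: with arbitrarily many destinations, every
randomized policy has worst-case ratio $\Omega(\sqrt{L}/\log L)$.
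\end{abstract}

\section{Introduction}

Machine control, augmented reality and similar services send data through a
network of links and processors, and a packet that arrives late is of no use
to them. Their users therefore measure {\em timely throughput}, the number of
packets delivered by their deadlines. The operator measures the resource cost
of those deliveries. A controller has to attend to both without knowing which
packets will arrive next.

Cai, Llorca, Tulino and Molisch \cite{cai21} formulated this problem for a
commodity with many sources, one destination and individual packet lifetimes.
For i.i.d.\ arrivals and {\em average} link capacities, they characterized
the capacity region and attained it by solving a virtual problem and matching
the actual flow to the virtual one. Their extended paper \cite{cai22} turns
to {\em peak} capacities, which must hold in every slot. It shows that the
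region then depends on the whole arrival distribution, and proposes an
iterative algorithm for this case. The new difficulty is that packets can no
longer be steered independently. On a long route, a packet is likely to
collide with another even if every link is lightly loaded.

Most existing guarantees avoid this difficulty through large capacities. For
stochastic traffic, near-optimality is known as capacities tend to infinity
\cite{singh}, and for capacities logarithmic in the route length \cite{tg23}.
For arbitrary traffic on routes of at most $L$ hops, the ratio $O(\log L)$ is
known when all capacities are $\Omega(\log L)$ or larger
\cite{deng,gu,tg22}. Without a capacity assumption, Mao, Koksal and Shroff
\cite{mao} obtained $O(L\log L)$, and Gu, Liu and Shen \cite{gu} improved this
to $O(L)$. These results allow many destinations. To our knowledge, $O(L)$ is
also the best previous bound in terms of $L$ for one destination and unit
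capacities. Better bounds are known on special topologies, such as uplink
trees \cite{mao} and grids \cite{even}.

In this paper, we study the single-destination problem under peak capacities
and arbitrary arrivals. It is not a single-commodity flow problem, since up
to $L$ different deadlines compete for a link in one slot. Our contributions
are as follows.
\begin{enumerate}
\item We give a centralized randomized policy with competitive ratio
$O(\log^2 L\,\log^3(s+2))$ against an oblivious adversary, on every network
with integer capacities (Theorem~\ref{thm:main}). Here $s<L$ bounds the
excess of a lifetime over the distance to the destination. The policy can
also respect a cost target, and arbitrary packet values add only one more
factor $O(\log L)$ to the ratio.
\item We prove a flow matching theorem for peak constraints
(Theorem~\ref{thm:match}). If all loads are at most $1/(4h)$, new fractional
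flow can be absorbed into a random family of disjoint paths while losing only
a $2^{-h}$ fraction of the total, whatever the size and depth of the network.
\item We prove that the ratio is $\Omega(\sqrt L/\log L)$ when the number of
destinations is unrestricted (Theorem~\ref{thm:many}). Many deadlines are
thus far easier than many destinations. Three further examples show that, for
one destination, a logarithmic loss is unavoidable, and that a
polylogarithmic ratio needs both randomization and coordination between
sources.
\end{enumerate}

Some ingredients are borrowed. The two-stage design of virtual flow and flow
matching comes from \cite{cai21}. So does the use of a longer lifetime in
place of a shorter one, which underlies the flow conservation law there. We
use the exponential prices of \cite{aap} and the random choice of one class
from \cite{abfr}. The nested structure of deadlines was exploited for
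flow--cut gaps in \cite{ckkv}. Online dependent rounding has been studied for
bipartite matchings \cite{nsw}, and polynomial lower bounds for randomized
circuit routing appear in \cite{bfl}.

\section{System Model}

The network is a known directed graph $\mathcal G=(\mathcal V,\mathcal E)$
with destination $d$. Time is slotted. Link $(i,j)$ takes one slot to cross,
has integer capacity $C_{ij}\ge1$, and costs $e_{ij}\ge0$ per packet.

\subsection{Request Model}

A packet may appear at any node $i\ne d$. If it is first available in slot
$t$ with lifetime $l\in\{1,\dots,L\}$, its {\em deadline} is $D=t+l-1$. It is
{\em delivered} if it is transmitted into $d$ in slot $D$ or earlier. Its
{\em slack} is $l$ minus the hop distance from $i$ to $d$. We ignore packets
of negative slack, and let $s\le L-1$ be a known bound on the slack. The
choice $s=L-1$ is always valid.

The arrival sequence is arbitrary but {\em oblivious}: it does not depend on
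the controller's random choices.

\subsection{Queuing System}

Let $Q_i^{(l)}(t)$ count the packets of remaining lifetime $l$ at node $i$,
and let $x_{ij}^{(l)}(t)$ count those sent to $j$. As in \cite{cai21},
\begin{equation*}
Q_i^{(l)}(t+1)=Q_i^{(l+1)}(t)-x_{i\to}^{(l+1)}(t)
+x_{\to i}^{(l+1)}(t)+a_i^{(l)}(t),
\end{equation*}
where arrows denote sums over outgoing and incoming links. The arrivals
$a_i^{(l)}(t)$ are seen after the decisions of slot $t$. A packet leaves the
system when it reaches $d$ or expires. To {\em drop} a packet is to never
forward it again.

\subsection{Admissible Policy Space}

An {\em admissible policy} chooses non-negative integers $x_{ij}^{(l)}(t)$,
using only the arrivals seen so far and its own randomness, such that in
every slot
\begin{equation}\label{eq:peak}
\sum\nolimits_l x_{ij}^{(l)}(t)\le C_{ij},\qquad
x_{i\to}^{(l)}(t)\le Q_i^{(l)}(t).
\end{equation}
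Routes need not be fixed on arrival. A {\em clairvoyant schedule} also obeys
\eqref{eq:peak}, but knows all arrivals in advance and may use real-valued
flows.

\subsection{Problem Formulation}

Let $\ALG$ be the number of packets that a policy delivers. The policy is
{\em $\rho$-competitive} if $\E[\ALG]\ge O/\rho$ for every finite arrival
sequence and every clairvoyant schedule delivering an amount $O$. To account
for cost, we give the controller a target $B\in(0,\infty]$ for the cost per
delivered packet. The choice $B=\infty$ ignores cost.

The policy of Section~\ref{sec:policy} uses the parameters
\begin{equation}\label{eq:par}
\begin{aligned}
h&=\lceil\log_2L\rceil+3, & k&=\lceil\log_2(s+1)\rceil+1,\\
\eta&=1/(4h^2), & \rho&=19h^2(k+2)^3 .
\end{aligned}
\end{equation}

\section{The Equivalent Problem}

We first restate the problem in terms of disjoint paths. We then show how
such paths can follow a fractional flow that is revealed over time.

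\subsection{The Opportunity Graph}

For each link $(i,j)$ with $i\neq d$ and each slot $t$, create $C_{ij}$
vertices, called {\em opportunities}. Each has tail $i$, head $j$, time $t$
and cost $e_{ij}$. An arc leads from it to every opportunity with tail $j$
and a later time. Each packet has a vertex of its own, with arcs to the
opportunities at its source from its first available slot onward. The
resulting graph $H$ is acyclic.

Opportunities with head $d$ are called {\em sinks}. A {\em path} in $H$
always means a directed path that ends at a sink. A path from a packet is
{\em timely} if the time of its sink is at most the packet's deadline. It
then contains at most $L$ opportunities.

\begin{definition}
A {\em linkage} is a set $\Lk$ of vertex-disjoint paths, and $|\Lk|$ is their
number. A {\em path flow} $f$ gives non-negative weights to paths. Its total
weight is $|f|$, and the weight through vertex $u$ is $f(u)$.
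\end{definition}

A linkage of timely paths specifies transmissions that obey \eqref{eq:peak}.
Conversely, decompose the delivered traffic of a clairvoyant schedule into
routes, and spread each transmission evenly over the $C_{ij}$ opportunities.
This gives a flow $f$ on timely paths with $f(u)\le1$ at every vertex, with
the same delivered amount and no greater cost.

At the start of slot $t$, a packet {\em sits} on the last opportunity it
used, or on its own vertex if it has not moved. Its possible continuations
are paths in the finite graph $H_t$. We obtain $H_t$ from $H$ by deleting the
future packets, the opportunities of time $t+L$ or later, and all arcs into
opportunities of time less than $t$.

\subsection{Relationship Between Flows and Linkages}

Suppose that the packets in flight have a random linkage as their plan, and
that a fractional flow is proposed for the new arrivals. Sampling the new
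paths independently would cause collisions. The next theorem replans the old
and new packets together, starting from the positions they have reached. It
treats all sinks alike; deadlines are handled in Section~\ref{sec:policy}.

\begin{theorem}\label{thm:match}
Consider a finite acyclic graph with a set of sinks that have no outgoing
arcs. Let $\Omega$ be a finite probability space. For $\omega\in\Omega$, let
$\Lk_\omega$ be a linkage with set of first vertices $S_\omega$. Let $f$ be a
path flow whose paths start in a set $N$. Suppose that, for an integer
$h\ge1$ and all vertices $u$,
\begin{equation*}
z(u):=\Prob(u\text{ lies on }\Lk_\omega)+f(u)\le\delta:=1/(4h).
\end{equation*}
Then there is a random linkage $\Lk'$, jointly distributed with $\omega$,
such that
\begin{enumerate}
\item every path of $\Lk'$ starts in $S_\omega\cup N$;
\item $\Prob(u\text{ lies on }\Lk')\le z(u)$ for all $u$;
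\item $\E|\Lk'|\ge(1-2^{-h})(\E|\Lk_\omega|+|f|)$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Delete the vertices that reach no sink. For a non-negative vertex function
$p$, write $p(P)$ and $p(\Lk)$ for its sums over a path and a linkage, and
$\|p\|$ for its sum over all vertices.

{\em Step 1: Duality.}
Maximize $\E|\Lk'|$ subject to 1) and 2). This is a feasible linear program
in the probabilities of the pairs $(\omega,\Lk')$. Let $M$ be its value and
$\Lk'$ an optimal solution. Duality gives multipliers $p\ge0$ for 2) such
that
\begin{equation}\label{eq:dual}
M=\langle p,z\rangle+\E W_\omega,\qquad
W_\omega=\max_{\Lk}\big(|\Lk|-p(\Lk)\big).
\end{equation}
The maximum is over linkages starting in $S_\omega\cup N$, and $\Lk'$ attains
it almost surely. Since $\Lk_\omega$ is a candidate,
\begin{equation}\label{eq:Mlow}
M\ge\E|\Lk_\omega|+\langle p,f\rangle .
\end{equation}
We must show that $\langle p,f\rangle$ is not much less than $|f|$.

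Computing $W_\omega$ is a minimum-cost flow problem with unit vertex
capacities, so its fractional relaxation has the same value. The dual of this
relaxation gives $\pi_\omega\ge0$ with $\|\pi_\omega\|=W_\omega$ and
\begin{equation}\label{eq:len}
(p+\pi_\omega)(P)\ge1\quad\text{for all paths $P$ from }S_\omega\cup N .
\end{equation}
Summing \eqref{eq:len} over $\Lk'$ gives
$\pi_\omega(\Lk')\ge W_\omega=\|\pi_\omega\|$. Hence $\pi_\omega$ vanishes
off $\Lk'$, and every path of $\Lk'$ meets \eqref{eq:len} with equality. In
particular, it is a shortest path from its first vertex under the lengths
$p+\pi_\omega$. Also, $\E\|\pi_\omega\|\le M$ by \eqref{eq:dual}.

{\em Step 2: Quantiles of the distances.}
Let $y_u(\omega)$ be the least $(p+\pi_\omega)$-length of a path from $u$,
counting $u$ itself. Put $y'_u(\omega)=y_u(\omega)-\pi_\omega(u)$. Add a
vertex $*$ with $y_*\equiv0$ as the successor of all sinks, and extend all
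paths to it.

Let $q_u$ and $q'_u$ be the non-increasing, right-continuous functions on
$[0,1)$ that have the same distributions as $y_u$ and $y'_u$. For every arc
$(u,v)$, we have $y'_u\le y_u$ and $y'_u\le p(u)+y_v$ in all outcomes. Thus
\begin{equation}\label{eq:arc}
q'_u\le q_u,\qquad q'_u\le p(u)+q_v .
\end{equation}
Writing $\wedge$ for the minimum, define for $\theta\in[0,1)$
\begin{align*}
\pi^\theta_\omega(u)&=y_u(\omega)\wedge q_u(\theta)
-y'_u(\omega)\wedge q_u(\theta),\\
b_\theta(u)&=\E\,\pi^\theta_\omega(u).
\end{align*}
Then $0\le\pi^\theta_\omega\le\pi_\omega$, and $\pi^\theta_\omega$ is
non-increasing in $\theta$. The number $b_\theta(u)$ is the integral over
$[0,1)$ of the non-negative function
$q_u\wedge q_u(\theta)-q'_u\wedge q_u(\theta)$. On $[\theta,1)$ this function
equals $q_u-q'_u$, so
\begin{equation}\label{eq:trim}
\int_\theta^1\big(q_u(\alpha)-q'_u(\alpha)\big)\,d\alpha\le b_\theta(u).
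\end{equation}

{\em Step 3: The new paths.}
Let $P$ start at $v\in N$. By \eqref{eq:len}, $q_v\ge1$, whereas $q_*=0$.
Applying \eqref{eq:arc} and \eqref{eq:trim} along $P$ with $\theta=1/2$ gives
$\frac12\le\frac12p(P)+b_{1/2}(P)$. Summing with the weights of $f$, we get
\begin{equation}\label{eq:new}
|f|-\langle p,f\rangle\le2\langle b_{1/2},f\rangle\le2\delta\|b_{1/2}\| .
\end{equation}

{\em Step 4: Geometric decay.}
Fix $\theta\in[0,1/2-2\delta]$, an outcome $(\omega,\Lk')$ of positive
probability, and a path $P\in\Lk'$. For $u$ on $P$, let
\begin{equation*}
\xi(u)=\int_\theta^1\big(q_u(\alpha)-y_u(\omega)\big)^+d\alpha .
\end{equation*}
If $v$ follows $u$ on $P$, then $y_v(\omega)=y'_u(\omega)-p(u)$, because $P$
is a shortest path. Using \eqref{eq:arc} and then \eqref{eq:trim},
\begin{align*}
\xi(v)&\ge\int_\theta^1\big(q'_u(\alpha)-y'_u(\omega)\big)^+d\alpha\\
&\ge\int_\theta^1\big(q_u(\alpha)-y'_u(\omega)\big)^+d\alpha-b_\theta(u)\\
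&=\xi(u)+\int_\theta^1\pi^\alpha_\omega(u)\,d\alpha-b_\theta(u)\\
&\ge\xi(u)+2\delta\,\pi^{\theta+2\delta}_\omega(u)-b_\theta(u).
\end{align*}
The equality uses $(q-y')^+-(q-y)^+=y\wedge q-y'\wedge q$. Since $\xi\ge0$
and $\xi(*)=0$, summing along $P$ gives
$2\delta\,\pi_\omega^{\theta+2\delta}(P)\le b_\theta(P)$.

Now sum over $P\in\Lk'$ and take expectations. As $\pi_\omega$ vanishes off
$\Lk'$, constraint 2) yields
\begin{equation*}
2\delta\|b_{\theta+2\delta}\|\le\langle b_\theta,z\rangle
\le\delta\|b_\theta\| .
\end{equation*}
After $h$ applications, $\|b_{1/2}\|\le2^{-h}\|b_0\|\le2^{-h}M$. Together
with \eqref{eq:Mlow} and \eqref{eq:new}, this gives
$(1+2^{-h})M\ge\E|\Lk_\omega|+|f|$, which implies 3).
\end{IEEEproof}

The theorem assumes no independence among the old paths, so it can be applied
to its own output in every slot. The iteration in Step 4 is in the spirit of
the John--Nirenberg inequality \cite{jn}.

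\section{Proposed Control Policy}\label{sec:policy}

Theorem~\ref{thm:match} may exchange the routes of any two packets. We
therefore apply it only within groups in which every sink is timely for every
packet. We arrange the groups in $k+1$ levels, keep the groups of each level
on disjoint opportunities, and execute one level chosen at random.

At the outset, draw a shift $\zeta\in\{0,2^{k-1}\}$ and a level
$j^\star\in\{0,\dots,k\}$, uniformly and independently.

\begin{definition}
A {\em block of level $j$}, for $0\le j\le k$, is a set of $2^j$ consecutive
slots whose first slot is congruent to $\zeta$ modulo $2^j$. The {\em cutoff}
$\tau(I)$ of a block $I$ is the last slot of its first half, or its only slot
if $j=0$. A slot or block {\em precedes} $I$ if it lies entirely before $I$.
\end{definition}

Any two blocks are nested or disjoint. A packet is {\em eligible} if its
deadline $D$ lies in the second half of a block of level $k$. Each packet is
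eligible for exactly one value of $\zeta$, and ineligible packets are
dropped.

Every sink that a packet can reach has time $\sigma\ge D-s$, and $s<2^{k-1}$.
So, for an eligible packet and such a $\sigma\le D$, there is a smallest
block $I(\sigma,D)$ containing both slots. It satisfies
\begin{equation}\label{eq:cut}
\sigma\le\tau\big(I(\sigma,D)\big)\le D .
\end{equation}

In each slot, the new eligible packets are processed in order of
non-increasing deadline. Each goes through Sections~\ref{sec:virtual} and
\ref{sec:hand}. The slot then ends with Section~\ref{sec:fm}.

\subsection{Solution to the Virtual Network Problem}\label{sec:virtual}

The virtual network assigns routes and tolerates a logarithmic overload. Let
$n(u)$ count the virtual routes assigned so far that contain $u$. An
opportunity $u$ of cost $e(u)$ has the {\em price}
\begin{equation*}
\frac{2^{n(u)}}{4L}+\frac{e(u)}{4B},
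\end{equation*}
and packet vertices have price zero. A path is {\em cheap} if its total price
is at most $1$. A packet with deadline $D$ is treated as follows.
\begin{enumerate}
\item If it has no cheap timely path, drop it. Otherwise {\em admit} it, and
let $R$ be such a path.
\item Set $J=I(\sigma,D)$, where $\sigma$ is the time of the sink of $R$. If
some vertex $u$ of $R$ has a cheap path to a sink whose time precedes $J$,
replace the part of $R$ from $u$ onward by that path, and repeat this step.
\item Increase $n(u)$ by one for all $u$ on $R$. We call $R$ the packet's
{\em route} and $J$ its {\em block}.
\end{enumerate}

\begin{proposition}\label{prop:virtual}
Let $A$ be the number of admitted packets.
\begin{enumerate}
\item We always have $n(u)\le h$. Every route is timely and costs at most
$4B(k+1)$.
\item If a clairvoyant schedule delivers $O$ at cost $c$, then
$\E A\ge(3O-c/B)/(8(k+2))$.
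\item If a route with block $J$ shares an opportunity with a previously
assigned route with block $J'$, then $J$ does not precede $J'$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
Each replacement strictly enlarges $J$. A route therefore consists of parts
of at most $k+1$ cheap paths, each of which ends by slot $D$. So its price is
at most $k+1$, and each of its opportunities has $2^{n(u)}\le4L$ before the
update. This proves 1).

For 2), let $\Phi=\sum_u(2^{n(u)}-1)/(4L)$, summed over opportunities. An
admission raises $\Phi$ by at most the price of the route, so
$\Phi\le(k+1)A$. Every timely path $P$ of an eligible packet that was not
admitted has final price above $1$. Since $P$ has at most $L$ opportunities,
\begin{equation*}
\sum_{u\in P}\frac{2^{n(u)}-1}{4L}\ge\frac34-\frac{e(P)}{4B}.
\end{equation*}
Let $O_\zeta$ and $c_\zeta$ be the weight and cost of the clairvoyant path
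flow on eligible packets. At most $A$ of this weight belongs to admitted
packets. Sum the last inequality over the remaining weight, which is at most
$1$ at every vertex. This gives
\begin{equation*}
(k+1)A\ge\tfrac34(O_\zeta-A)-c_\zeta/(4B).
\end{equation*}
Averaging over the two values of $\zeta$ proves 2).

For 3), let $u$ be the shared opportunity. Just before the newer route was
recorded, $u$ had a cheap path ending by that packet's deadline $D\in J$.
Prices never fall, so this path was also cheap when the older route was
completed. If $J$ preceded $J'$, Step 2 would not have stopped then.
\end{IEEEproof}

\subsection{Handover Between Deadlines}\label{sec:hand}

By Proposition~\ref{prop:virtual}, a new route never meets the route of an
entirely later block. It may still meet traffic of an earlier block. In that
case the new packet can afford the remainder of the earlier path, and it
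takes that remainder over.

Every block $I$ keeps a {\em plan}, which is a finite probability space
$\Omega_I$ with a linkage for each outcome. It also keeps a {\em pending}
path flow $f_I$. Both are initially empty, and outcomes of probability zero
are discarded. The {\em load} $z_I(u)$ is $f_I(u)$ plus the probability that
the plan uses $u$. The {\em mass} of $I$ is the total load on its sinks.

Give the admitted packet, with deadline $D$, route $R$ and block $J$, a
weight of $\eta$. Visit the opportunities $u$ of $R$ in order. At $u$, repeat
the following {\em handover} as long as weight remains and some block $I$
preceding $J$ has an outcome $\omega$ with a path $P$ through $u$.
\begin{enumerate}
\item Let $\mu$ be the smaller of the remaining weight and $\Prob(\omega)$.
Subtract $\mu$ from the remaining weight.
\item Split off from $\omega$ an outcome of probability $\mu$, and delete $P$
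from its linkage.
\item Let $\sigma$ be the time of the sink of $P$, and let $I'=I(\sigma,D)$.
Add weight $\mu$ to $f_{I'}$ on the path that follows $R$ up to $u$ and $P$
afterwards.
\end{enumerate}
Any weight left at the end of $R$ is called {\em fresh}, and is added to
$f_J$ on $R$.

\subsection{Flow Matching}\label{sec:fm}

After the packets of slot $t$ have been processed, apply
Theorem~\ref{thm:match} in $H_t$ to each block with pending flow. The output
becomes the block's plan, and the pending flow is reset to zero. Then
{\em advance} all plans: each path whose second vertex has time $t$ loses its
first vertex. If that second vertex is a sink, the path is removed and its
probability is counted as {\em delivered mass}.

All plans are determined by $\zeta$ and the arrivals seen so far. They do not
depend on $j^\star$.

For each block of level $j^\star$, the controller also keeps one
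{\em current outcome}, and an actual packet sits on the first vertex of each
of its paths. Whenever a handover splits an outcome or
Theorem~\ref{thm:match} replaces it, the controller draws the new current
outcome from the conditional distribution. The current outcome is thus always
distributed according to the plan. Packets left without a path are dropped,
and the others are transmitted as their paths advance. Since a deadline lies
in only one block of level $j^\star$, no two executed blocks claim the same
packet.

\begin{proposition}\label{prop:inv}
In every handover, $I'$ strictly contains both $I$ and $J$. Moreover, the
following hold at all times.
\begin{itemize}
\item[(a)] $\sum_Iz_I(u)\le\eta\,n(u)\le1/(4h)$ for every vertex $u$.
\item[(b)] Every sink with $z_I>0$ has its time in $I$ and at most $\tau(I)$.
Every packet that has contributed to $f_I$ has its deadline in $I$ and at
least $\tau(I)$.
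\item[(c)] If $z_I(u)>0$, then $u$ lies on the route of an admitted packet
whose block is contained in $I$.
\item[(d)] Blocks with positive load at a common vertex intersect.
\end{itemize}
Consequently, the policy is well defined and admissible, and every packet
that it sends to $d$ arrives on time.
\end{proposition}

\begin{IEEEproof}
We use induction over the operations. By (a), Theorem~\ref{thm:match}
applies. Matching and advancing never increase a load, so only the operations
of Section~\ref{sec:hand} need to be checked.

In a handover, $\sigma\in I$ by (b), and $D\in J$. So $I'$ meets the two
disjoint blocks $I$ and $J$, and must strictly contain both.

Along $P$ from $u$ onward, a handover only transfers load from $I$ to $I'$.
The total load therefore rises only on $R$, and by at most $\eta$ over all
the operations for this packet. This gives (a). Property (b) follows from
\eqref{eq:cut}. Property (c) follows from $J\subseteq I'$ on $R$, and from
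$I\subseteq I'$ on $P$; it is immediate for fresh weight.

For (d), consider a path added to $f_{I'}$, where $I'=J$ for fresh weight. At
its packet vertex, all loaded blocks contain $J$. At a vertex taken from $P$,
every loaded block intersects $I$, by (d) just before the handover, and hence
intersects $I'$.

It remains to consider an opportunity $v$ of $R$ that the packet has passed
with weight left. Let $K$ be a block loaded at $v$. The block $K$ does not
precede $J$. Indeed, all planned paths of such blocks through $v$ have been
deleted, and such blocks have no pending flow, because all packets processed
so far in this slot have deadlines at least $D$. Also, $J$ does not precede
$K$, by (c) and part 3) of Proposition~\ref{prop:virtual}. So $K$ intersects
$J\subseteq I'$.

Distinct blocks of level $j^\star$ are disjoint. By (d), their current
linkages use different opportunities, so \eqref{eq:peak} holds. Deliveries
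are on time by (b).
\end{IEEEproof}

\subsection{Performance Analysis}

\begin{theorem}\label{thm:main}
Consider a directed network with integer capacities and one destination, and
a finite oblivious arrival sequence with lifetimes at most $L$ and slacks at
most $s$. If a clairvoyant schedule delivers $O$ at cost $c$, the proposed
policy satisfies
\begin{equation}\label{eq:main}
\E[\ALG]\ge\frac{3O-c/B}{2\rho},
\end{equation}
where $\rho=O(\log^2L\,\log^3(s+2))$ is given by \eqref{eq:par}. In
particular, $\E[\ALG]\ge O/\rho$ whenever $c\le BO$, and the policy with
$B=\infty$ is $\rho$-competitive.

For finite $B$, the expected cost is at most $5(k+1)^2B\,\E[\ALG]$. It is
also at most $B/h^2$ times the number of arriving packets.
\end{theorem}

\begin{IEEEproof}
Fix $\zeta$. Let $F$ be the total fresh weight and $U$ the total weight spent
on handovers, so that $F+U=\eta A$. Consider the potential
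\begin{equation*}
\Psi=\sum\nolimits_I\big(k-\operatorname{level}(I)\big)
\operatorname{mass}(I)\ge0 .
\end{equation*}
Fresh weight $\mu$ raises $\Psi$ by at most $k\mu$. A handover moves mass
$\mu$ to a strictly higher level, and so lowers $\Psi$ by at least $\mu$. No
other operation raises $\Psi$. Hence $U\le kF$, and $F\ge\eta A/(k+1)$.

Handovers do not change the total load of any sink. That load rises only
through fresh weight, which is placed at most $L-1$ slots before the sink's
time, and it is removed in the sink's own slot. The total mass before
matching in slot $t$ is therefore at most the fresh weight of slots
$t-L+1,\dots,t$. By Theorem~\ref{thm:match}, the mass lost in all matchings
together is at most $2^{-h}LF\le F/8$.

All other mass is delivered. Given $j^\star$, the expected number of actual
deliveries equals the delivered mass of level $j^\star$. Thus
\begin{equation}\label{eq:alg}
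\E[\ALG]\ge\frac{7\,\E F}{8(k+1)}\ge\frac{7\eta\,\E A}{8(k+1)^2}.
\end{equation}
Part 2) of Proposition~\ref{prop:virtual} now gives \eqref{eq:main}, since
$256/7<38$.

By (a), given $\zeta$, opportunity $u$ is used with probability at most
$\eta\,n(u)/(k+1)$. By part 1) of Proposition~\ref{prop:virtual},
$\sum_ue(u)n(u)\le4B(k+1)A$. The expected cost is therefore at most
$4B\eta\,\E A=B\,\E A/h^2$. Together with \eqref{eq:alg}, this proves both
cost bounds.
\end{IEEEproof}

\begin{remark}
The work per slot is polynomial in $L$, $\sum C_{ij}$, the largest number of
arrivals in a slot, and the encoding length of the costs and $B$. The program
in Theorem~\ref{thm:match} can be written with one flow polytope per outcome.
Its solution can be decomposed into linkages and reduced to a basic solution,
which adds at most one outcome per loaded vertex. Each packet adds at most
one outcome by splitting. Blocks of level $k$ exchange no mass with each
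other, and each is active for $O(L)$ slots, so the plans stay polynomial in
size. Each basic solution multiplies the common denominator by the
determinant of a $0/1$ matrix of polynomial size, so bit lengths stay
polynomial too.
\end{remark}

We now return to the stochastic problem of \cite{cai21,cai22}. There, a
policy has {\em reliability} $\gamma$ if its long-run expected timely
throughput is at least $\gamma\|\boldsymbol\lambda\|_1$, where
$\|\boldsymbol\lambda\|_1$ is the total arrival rate.

\begin{corollary}
Let the arrivals for one destination be bounded and i.i.d.\ over slots, with
any joint law within a slot. Suppose that some admissible policy has
reliability $\gamma>0$ at long-run cost at most $c^\star>0$. With
$B=c^\star/(\gamma\|\boldsymbol\lambda\|_1)$, the proposed policy has
reliability $\gamma/\rho$ at cost at most $c^\star/(\gamma h^2)$. This is at
most $c^\star$ if $\gamma\ge1/9$. With $B=\infty$, it has reliability
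$\gamma/\rho$ and needs no arrival statistics.
\end{corollary}

\begin{IEEEproof}
Apply Theorem~\ref{thm:main} to the arrivals of the first $T$ slots, take
expectations, and divide by $T$. By causality, the truncation affects only
$O(L)$ slots, whose contribution vanishes as $T\to\infty$. Finally, $h\ge3$.
\end{IEEEproof}

\begin{corollary}
Suppose that each packet for the single destination carries an arbitrary
positive value, revealed on arrival. There is an admissible randomized policy
whose expected delivered value is an $\Omega(1/(\rho\log L))$ fraction of the
clairvoyant optimum, whatever the range of the values.
\end{corollary}

\begin{IEEEproof}
Round the values down to powers $2^i$, losing at most a factor $2$. Let
$r=\lceil\log_2(8(k+1)L)\rceil$, and choose a residue modulo $r$ uniformly.
For each $i$ in this residue class, simulate the policy with $B=\infty$ on
the packets of value $2^i$ alone. If several simulations use the same
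opportunity, award it to the highest value and drop the other actual packets.
The simulations continue unchanged.

Let $\ALG_i$ count the deliveries of simulation $i$. By (a) and
\eqref{eq:alg}, it makes at most $\frac87(k+1)L\,\E[\ALG_i]$ transmissions in
expectation. Each of them destroys value at most
$\sum_{j\ge1}2^{i-jr}\le2^{i+1-r}$. So simulation $i$ destroys expected value
at most $\frac27\,2^i\,\E[\ALG_i]$. The expected delivered value is at least
$\frac5{7r}\sum_i2^i\,\E[\ALG_i]$, and Theorem~\ref{thm:main} applies to each
term.
\end{IEEEproof}

\begin{remark}
The result also covers a service chain of $m$ functions, if each function
preserves packet size and takes one slot and one unit of processing capacity,
and every nonzero capacity is at least $m+1$. In the layered graph of
\cite{zhang}, give each copy of a resource of capacity $C$ the capacity
$\lfloor C/(m+1)\rfloor\ge C/(2m+2)$. Any clairvoyant schedule, scaled by
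$1/(2m+2)$, is feasible there. The ratio is thus at most $(2m+2)\rho$.
\end{remark}

\section{Performance Limits}

We now examine the assumptions of Theorem~\ref{thm:main}. All networks in
this section are layered. A packet born in layer $\ell$ is first available in
slot $\ell$ and has zero slack. It is therefore lost if it ever waits, and
packets that use the same link use it in the same slot. The arrivals are not
i.i.d., and all comparison schedules use whole packets.

\subsection{Effects of the Number of Destinations}

\begin{theorem}\label{thm:many}
Let each packet have its own destination, and let $L\ge6m^2+2$ for an integer
$m\ge2$. There is a network with unit capacities on which every admissible
randomized policy has competitive ratio at least $m/(4\ln m+6)$. Hence the
worst-case ratio is $\Omega(\sqrt L/\log L)$.
\end{theorem}

\begin{IEEEproof}
In each of $m$ rounds the policy must guess one of $m$ options, and later
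packets cross all the wrong options. A random lift \cite{al} of the network
removes almost all detours.

{\em Base network.}
For each round $r\le m$ and word $w\in\{1,\dots,m\}^{r-1}$, build a directed
tree. Its root is in layer $r$, and its {\em trunk} runs to layer $6mr+2$.
From there, $m$ {\em branches} run to leaves in layer $6m^2+3$. Branch $c$ of
a tree $w$ of round $i$ contains, for each $r\in\{i+1,\dots,m\}$, a
{\em crossing link} $X(w,c,r)$ that leaves layer $3(2mi+c+r)$. The trunk of a
tree $w$ of round $r$ passes through the links
\begin{equation*}
X(w_{<i},c,r),\qquad i<r,\quad c\ne w_i,
\end{equation*}
where $w_{<i}=(w_1,\dots,w_{i-1})$. These links leave distinct layers, which
are multiples of $3$ between $6m$ and $6mr$. Apart from the crossing links
and their ends, the trees are disjoint.

{\em Lift and arrivals.}
Replace each node by $N$ copies, and each link by an independent, uniformly
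random perfect matching between the copies of its ends. Draw
$g\in\{1,\dots,m\}^m$ uniformly. In slot $r$, each copy of the root of tree
$g_{<r}$ has $m$ new packets. Packet $c$ is addressed to the end of its
{\em designated path}, which is the lift of the trunk and branch $c$ from
that copy.

Call a packet of round $r$ {\em right} if $c=g_r$, and {\em wrong} otherwise.
The designated paths of the right packets are link-disjoint, so a clairvoyant
schedule delivers $mN$ packets.

{\em Detours are rare.}
A second path from a packet's source to its destination projects to a
different base path with the same ends. Fix two such base paths. One of them
has a link that the other lacks, so their lifts from a given copy end
together with probability $1/N$. The expected number of possible packets with
a second path is therefore bounded independently of $N$. With probability
tending to $1$ as $N\to\infty$, there are at most $N$ of them.

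{\em Wrong packets collide.}
Let $\beta=\lceil4\ln m\rceil+3$. Fix $g$ and a set $Z$ of $\beta N$ wrong
packets, at most one per source. Let $Z_r$ be its packets of round $r$, and
$Z_{r,c}$ those among them with branch $c$.

For each tree and each crossing link on it, the lift defines a bijection from
the copies of the root to the copies of that link. These bijections are
independent and uniform, because the link just before the crossing link
belongs to that tree alone. For $i<r$ and $c\ne g_i$, the sets $Z_{i,c}$ and
$Z_r$ thus avoid each other on the copies of $X(g_{<i},c,r)$ with probability
at most $\exp(-|Z_{i,c}||Z_r|/N)$, independently over $(i,c,r)$. Since
$|Z_r|\le N$, the designated paths of $Z$ are link-disjoint with probability
at most
\begin{equation*}
\exp\Big(-\sum_{i<r}\frac{|Z_i||Z_r|}{N}\Big)\le e^{-\beta(\beta-1)N/2}.
\end{equation*}
There are $m^m$ words $g$ and at most $\binom{m^2N}{\beta N}\le m^{2\beta N}$
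sets $Z$ for each. The union bound is at most $m^me^{-\beta N}$, which tends
to $0$. For large $N$, we can therefore fix a lift in which no such set has
disjoint designated paths, and at most $N$ packets have a second path.

{\em The policy.}
A source has one outgoing link, so at most one of its packets survives slot
$r$. This packet is chosen before $g_r$ is revealed. At most $N$ right
packets survive in expectation over all rounds. At most $\beta N+N$ wrong
packets are delivered. So, for some $g$, the policy delivers at most
$(\beta+2)N\le(4\ln m+6)N$ packets in expectation.
\end{IEEEproof}

\subsection{Effects of Lifetime $L$}

A logarithmic lower bound for general multi-hop traffic is given in
\cite{mao}. For completeness, we check that one holds in the present model.

\begin{proposition}\label{prop:log}
For all $L\ge2$ and $C\ge1$, there is a network with one destination and all
capacities equal to $C$ on which every admissible randomized policy has ratio
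at least $\frac14\log_2L$.
\end{proposition}

\begin{IEEEproof}
Let $G_0$ be two links in series. Let $G_m$ be two stages in series, each
made of two parallel copies of $G_{m-1}$. To {\em activate} $G_0$, inject $C$
packets at its middle node. To activate $G_m$, activate one uniformly random
copy in each stage, independently.

By induction, a clairvoyant schedule brings all $2^mC$ packets to the exit of
$G_m$: it sends those of the first stage through the inactive copy of the
second.

Define the {\em vacancy} at the entrance or exit of a copy of $G_m$ as $2^mC$
minus the number of timely packets on its first or last links. We claim that
in an active copy, given the history at its entrance, the expected exit
vacancy is at least $1-u_m$ times the entrance vacancy. Here $u_0=1$ and
$1-u_m=(1-u_{m-1}/2)^2$. Indeed, the policy divides the vacancy between the
two copies of a stage before it learns which is active. Vacancy cannot fall
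in the inactive copy or between stages. So each stage retains, in
expectation, at least a $1-u_{m-1}/2$ fraction.

The recursion gives $1/u_m\ge1/u_{m-1}+1/4$, and hence $u_m\le4/(m+4)$.
Activate $G_m$ with $m=\lfloor\log_2L\rfloor-1$, and let $d$ be its exit. Its
paths have $2^{m+1}\le L$ links, and the policy delivers at most $u_m2^mC$
packets in expectation.
\end{IEEEproof}

\subsection{Effects of Randomization and Coordination}

\begin{proposition}
Consider networks with one destination and unit capacities.
\begin{enumerate}
\item Every deterministic policy has worst-case ratio at least
$\lfloor L/2\rfloor$.
\item Suppose that a source's decision in a slot cannot depend on the packets
that first become available at other nodes in that slot. Then the worst-case
ratio is unbounded for $L=2$, even with shared randomness.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
For 1), put $m=\lfloor L/2\rfloor$ stages in series, each with $m$ parallel
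two-link lanes. In each stage, inject one packet in the middle of the lane
taken by the policy's surviving packet, or of any lane if there is none. This
sequence can be computed in advance. At most one timely packet leaves each
stage, whereas a clairvoyant schedule delivers all $m$.

For 2), we adapt a construction from oblivious routing \cite{hklr}. Take
$m^2+m$ relays, each linked to $d$. For every set of $m+1$ relays, add a
source linked to them. Choose a set $Y$ of $m$ relays uniformly, and inject
one packet at each source $Y\cup\{j\}$ with $j\notin Y$. A clairvoyant
schedule delivers all $m^2$ packets. Given that a source has a packet, $j$ is
uniform among its relays. So at most $m^2/(m+1)$ packets go outside $Y$ in
expectation, and at most $m$ are delivered through $Y$. The ratio is at least
$m/2$.
\end{IEEEproof}

\section{Conclusion}

We studied online delivery to one destination under individual deadlines and
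peak link capacities. Against oblivious arrivals, the best randomized
competitive ratio over all networks lies between $\Omega(\log L)$ and
$O(\log^5L)$. With unrestricted destinations it is polynomial in $L$. The
upper bound rests on two facts: a light fractional flow can be followed
online by disjoint paths with almost no loss, and conflicts between deadlines
can be resolved by handovers that preserve the total mass. The exact power of
$\log L$ remains open, as does the possibility of a constant ratio for
i.i.d.\ arrivals of known distribution.

\end{document}
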